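# Near-Optimal Monitoring of Sparse Networks with a Bounded Number of Sensor Placements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how simple a near-optimal strategy can be in the network monitoring problem of Milošević, Dahan, Amin, and Sandberg, where an operator randomizes the placement of $r$ fault-free sensors against a strategic attacker. On planar networks in which monitoring is governed by distance or by reachability, a uniform choice among $O(1/\epsilon^2)$ placements comes within $\epsilon$ of the optimal value. This bound is independent of the network size, the number of sensors, their ranges, and the security levels. On the same networks, a $1-\epsilon$ fraction of the optimal value is attainable with $O(n^*/\epsilon^2)$ sensor locations, where $n^*$ is the minimum set cover size. Both results follow from theorems on sparse monitoring systems, which compress any given strategy in randomized polynomial time. When each location monitors at most $\Delta\ge2$ components, they give an additive gap $\epsilon$ with $O(\epsilon^{-2}\log\Delta)$ placements and $O(r\epsilon^{-2}\log\Delta)$ locations. We prove that these last two bounds are tight in the worst case for all large $\Delta$ and all small $\epsilon$.

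## I. Introduction

Randomization lets a small fleet of sensors protect a large infrastructure network, but it has an operational price. Every placement in the operator's strategy is a procedure that crews must learn. Every location in its *node basis*, the set of locations it ever uses, must be equipped and kept accessible.

Milošević, Dahan, Amin, and Sandberg [1] observed this tension on a water distribution network. Their strategies, built from covering sets, used at most 20 locations and lost a few percent of the optimal value. Column generation and multiplicative weights used up to 180 locations. They suggested capping the node basis in order to trade security for simplicity, but the terms of this tradeoff were not known. The available guarantees on the number of placements grow with the size of the network or with the number of sensors. We ask whether this growth is necessary, and how many placements and locations near-optimal monitoring requires.

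*Our contributions.* First, we show that the growth is unnecessary on sparse networks. We measure sparsity by a parameter $D$. It is an absolute constant for planar networks with distance or reachability monitoring, and it is $O(\log\Delta)$ when monitoring sets have at most $\Delta\ge2$ components. Every strategy can be replaced by a uniform choice among $T$ placements, each with at most $r$ sensors, so that no component loses more than $O(\sqrt{D/T})$ in monitoring probability (Theorem 1).

Second, we show that near-optimal strategies can be almost as simple as the cover-based strategies of [1], [2]. A node basis of size $O(Dn^*/\epsilon^2)$ suffices to retain a $1-\epsilon$ fraction of every monitoring probability (Theorem 2).

Third, we prove a lower bound that matches Theorem 1. For all large $\Delta$ and small $\epsilon$, some network with monitoring sets of size at most $\Delta$ forces every $\epsilon$-optimal strategy to use $\Omega(\epsilon^{-2}\log\Delta)$ placements and $\Omega(r\epsilon^{-2}\log\Delta)$ locations (Theorem 3).

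*Related work.* Set covers and set packings were used for network inspection in [2], and were adapted to heterogeneous security levels in [1]. The resulting optimality gaps depend on the instance and cannot be prescribed. Small supports in security games were studied by Gan and An [3] and by McCarthy et al. [4].

Two general bounds are known for a prescribed gap $\epsilon$. Sampling [5], [6] and multiplicative weights [7] give $O(\epsilon^{-2}\log|\mathcal U|)$ placements for $|\mathcal U|$ components, and the latter method is applied to monitoring in [1], [8], [9]. Uniform convergence [10], [11] gives $O(\epsilon^{-2}v\log(2r))$ placements for VC dimension $v$. To our knowledge, no bound independent of both $|\mathcal U|$ and $r$ was known for planar networks. Selecting placements from an optimal strategy cannot give one (Example 1). For a single sensor, the question is close to that of relative approximations of range spaces; see Ezra [12].

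Our sparsity condition is linear shallow-cell complexity, and the idea of repairing a random sample comes from constructions of small nets [13]–[15]. Those constructions produce one set that hits every range. Here a different frequency must be preserved for each component, the sensors may be arbitrarily correlated, and the budget must hold in every placement. We use the shallow packing lemma [16], [17] and chaining in the style of [11]. Our lower bound combines linearity testing [18] with degree reduction by expanders [19]. Its use of many matchings that cannot substitute for one another is inspired by lower bounds for matching sparsifiers [20].

*Organization.* Section II states the problem. Section III presents the upper bounds and the compression procedure. Section IV shows that no other approach does better in the worst case, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

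We follow the model of [1]. A network has a finite set of components $\mathcal U$ and a finite set of locations $\mathcal X$. A sensor at $x$ monitors a nonempty set $U_x\subseteq\mathcal U$, and $U_X:=\bigcup_{x\in X}U_x$. For each component, the set $N_u:=\{x\mid u\in U_x\}$ is nonempty. The operator's *placements* are $\mathcal A:=\{X\subseteq\mathcal X\mid |X|\le r\}$. We write $n^*$ for the minimum size of a set $X$ with $U_X=\mathcal U$, and assume $1\le r<n^*$.

A *strategy* $\sigma$ is a probability distribution on $\mathcal A$. It monitors $u$ with probability $p_u(\sigma):=\mathbb P_{X\sim\sigma}(u\in U_X)$. Given security levels $\varphi_u\in[0,1)$, the operator solves

$$
z^*:=\max_\sigma\ \min_{u\in\mathcal U}\ \big[\varphi_u+(1-\varphi_u)\,p_u(\sigma)\big].\tag{$\mathcal M$}
$$

A strategy is *$\epsilon$-optimal* if its objective value is at least $z^*-\epsilon$. Its node basis $\mathcal X(\sigma)$ is the union of the placements in its support, so $|\mathcal X(\sigma)|\le r\,|\operatorname{supp}(\sigma)|$. A *roster of length $T$* is the uniform distribution on a list of $T$ placements, with repetitions allowed.

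The next example shows that a short roster may need placements that the original strategy never uses.

**Example 1.** Let the locations be the $k$-element subsets of $\{1,\dots,2k\}$. Each location monitors one component of its own, with security level 0, and $r=|\mathcal X|/2$. The uniform distribution on the $2k$ placements $X_i=\{x\mid i\in x\}$ is optimal, with value $1/2$. Any $k$ of these placements all omit some location. Hence a strategy made from them has value 0 unless it uses more than $k\ge\frac12\log_2|\mathcal U|$ placements.

## III. Main Results

We first define sparsity and bound the cost of repairing a random sample. We then state the upper bounds, describe the procedure that attains them, and apply them to two classes of networks. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

### A. Preliminaries

The *traces* on $Y\subseteq\mathcal X$ are the sets $N_u\cap Y$. Given $\Delta\ge1$ and $d\ge0$, the network is *$(\Delta,d)$-sparse* if, for every $Y$ and every $k\ge1$, there are at most $\Delta k^d|Y|$ distinct nonempty traces on $Y$ of size at most $k$. Throughout Sections III-A to III-C, the network is $(\Delta,d)$-sparse and

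$$
D:=\big\lceil\ln\Delta+(d+1)\ln(d+3)\big\rceil .
$$

For weights $\mu\ge0$ on $\mathcal X$, put $\|\mu\|:=\mu(\mathcal X)$ and $\operatorname{dist}_\mu(u,w):=\mu(N_u\triangle N_w)$. A set of components is *$\delta$-separated* if its pairwise distances are at least $\delta$.

For $B\subseteq\mathcal U$, let $\tau^*(B)$ be the minimum of $\|y\|$ over all $y\ge0$ with $y(N_u)\ge1$ for every $u\in B$. By duality, $\tau^*(B)$ is also the largest total weight of a *fractional packing* of $B$. This is a nonnegative weighting of $B$ that gives weight at most 1 to each $U_x$.

The following two lemmas are versions of results in [15]–[17]. We include proofs to make the dependence on $D$ explicit.

**Lemma 1.** *Let $0<\delta\le\|\mu\|$ and $\kappa\ge1$. A $\delta$-separated set of components, each with $\mu(N_u)\le\kappa\delta$, has at most $e^{O(D)}\kappa^d\|\mu\|/\delta$ members.*

**Lemma 2.** *There is a constant $C_1$ such that, for every $B\subseteq\mathcal U$, a set $H$ with $B\subseteq U_H$ and $|H|\le C_1D\,\tau^*(B)$ can be found in expected polynomial time.*

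We denote such a set by $\operatorname{cover}(B)$.

### B. Structural Analysis

In a large network, a short random list of placements can leave many components far below their expected coverage. Our main lemma shows that few locations suffice to cover all of these components.

**Lemma 3.** *There is an integer $K\ge4$ with the following property. Let $Y_1,\dots,Y_m$ be independent random placements, not necessarily identically distributed. Let $S_u$ count those that monitor $u$, and let $M_u:=\mathbb E S_u$. For $\alpha\in(0,1]$ and $s\ge1$, the set*

$$
B:=\Big\{u\ \Big|\ M_u-S_u>\alpha\min\{M_u,\,m-M_u\}+\frac{KDs}{\alpha}\Big\}
$$

*satisfies*

$$
\mathbb E\big[C_1D\,\tau^*(B)\big]\le\frac{\alpha^2rm}{D}\,e^{-s}.
$$

The bound is proportional to $r$ and does not involve $|\mathcal U|$. Repairs can therefore be made with a small fraction of the sensors, which leads to our main theorem.

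**Theorem 1.** *On a $(\Delta,d)$-sparse network, for every strategy $\sigma$ and every integer $T\ge1$, there is a roster $\hat\sigma$ of length $T$ such that*

$$
p_u(\hat\sigma)\ge p_u(\sigma)-O\big(\sqrt{D/T}\big)\qquad\text{for all }u\in\mathcal U .
$$

*In particular, for all security levels and all $\epsilon\in(0,1)$, problem $(\mathcal M)$ has an $\epsilon$-optimal strategy with $O(D/\epsilon^2)$ placements and $O(rD/\epsilon^2)$ locations.*

When $r$ is much smaller than $n^*$, monitoring probabilities can be small, and a relative guarantee is more informative.

**Theorem 2.** *Suppose a $(\Delta,d)$-sparse network has a set cover of size $n$. For every strategy $\sigma$ and every $\epsilon\in(0,1)$, there is a roster $\hat\sigma$ of length $O\big(Dn/(r\epsilon^2)\big)$ such that*

$$
p_u(\hat\sigma)\ge(1-\epsilon)\,p_u(\sigma)\qquad\text{for all }u\in\mathcal U .
$$

*In particular, some strategy with $O(Dn^*/\epsilon^2)$ locations has value at least $(1-\epsilon)z^*$.*

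If all $p_u(\sigma)$ are positive, the node basis of any such $\hat\sigma$ is a set cover. So $n^*$ locations and $n^*/r$ placements are necessary for this guarantee on every network.

Both theorems hold component by component. Thus Theorem 2 also retains a $1-\epsilon$ fraction of the value against an attacker who targets several components, provided the operator's payoff is a nonnegative weighted sum over the targets.

### C. Solution Approach

The roster of Theorem 1 is built in three steps. Put $L:=\lceil\sqrt{DT}\,\rceil$ and $p_u:=p_u(\sigma)$.

1. **Sample with reserves.** Independently for $t=1,\dots,T$, draw a placement from $\sigma$ and assign its locations to distinct sensors. Withdraw a uniformly random set of
$$b_t:=\big\lfloor r\min\{1,L^2/t^2\}\big\rfloor$$
of the $r$ sensors. Let $Y_t$ be the placement that remains.

2. **Find the neglected components.** For each $k\ge0$ with $2^kL<T$, let $F_k(u)$ count the indices $t\in(2^kL,T]$ with $u\notin U_{Y_t}$. Set
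$$B_k:=\{u\mid F_k(u)>(1-p_u)T+(6K+4)L\},\qquad H_k:=\operatorname{cover}(B_k).$$
Restart unless $|H_k|\le r\,4^{-k-1}$ for every such $k$.

3. **Deploy the reserves.** Output $X_t:=Y_t$ for $t\le L$, and $X_t:=Y_t\cup H_k$ for $2^kL<t\le2^{k+1}L$.

Read the list from its last entry to its first. Each component has an allowance of missed entries. Once it exceeds the allowance, the reserve sensors guard it. The reserves grow along the way, fast enough to guard all such components, yet they cost only $O(L)$ entries' worth of sensors in total.

Each trial succeeds with probability above $0.9$. Given $D$ and an explicitly listed $\sigma$, such as the output of column generation, the expected running time is polynomial in $T$ and the input size. The roster of Theorem 2 is obtained by appending further entries. It also takes expected polynomial time once the set cover is given.

### D. Special Cases

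**1) Bounded monitoring sets.** Suppose $|U_x|\le\Delta$ for all $x$. Each $x\in Y$ lies in at most $\Delta$ traces, so the network is $(\Delta,0)$-sparse and $D=\lceil\ln(3\Delta)\rceil$. Thus, for every network, Theorem 1 replaces $\log|\mathcal U|$ in the classical bound by the logarithm of the size of the largest monitoring set.

**2) Planar and minor-free networks.** Let the locations and components be vertices of a directed graph $G$ with nonnegative arc lengths. A pipe or line can be represented by a subdividing vertex. We say that monitoring is *distance-based* if, for some real numbers $R_x$ and $R'_u$,

$$
u\in U_x\iff\operatorname{dist}_G(u,x)\le R_x+R'_u .
$$

This allows a different range at each location and a different signal strength at each component. With all lengths and ranges equal to zero, a sensor monitors exactly the components upstream of it.

**Proposition 1.** *Let $c\ge1$ be an integer such that every simple minor of the undirected graph underlying $G$ has at most $c$ times as many edges as vertices. Under distance-based monitoring, the network is $\big((7c)^{2c},2c\big)$-sparse. Hence $D=O(c\log(2c))$.*

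The proof combines two known arguments: Voronoi contraction, as in Browne and Chang [21], and trace counting, as in [22], [23].

One can take $c=3$ for planar graphs, and $c=O(h\sqrt{\log h})$ for graphs with no $K_h$ minor [24]. Therefore **every planar network with distance-based monitoring has an $\epsilon$-optimal roster of length $O(1/\epsilon^2)$**. It also has a strategy of value at least $(1-\epsilon)z^*$ on $O(n^*/\epsilon^2)$ locations.

## IV. Limits of Alternative Approaches

Another method might use nonuniform probabilities, or reuse the same locations in many placements. The next theorem shows that neither improves on Theorem 1 in the worst case.

**Theorem 3.** *There are constants $\Delta_0$ and $\epsilon_0>0$ such that the following holds for all $\Delta\ge\Delta_0$ and $0<\epsilon\le\epsilon_0$. There is an instance of $(\mathcal M)$ with $|U_x|\le\Delta$ for all $x$, in which every $\epsilon$-optimal strategy $\sigma$ satisfies*

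$$
|\mathcal X(\sigma)|=\Omega\Big(\frac{r\ln\Delta}{\epsilon^2}\Big)
\qquad\text{and}\qquad
|\operatorname{supp}(\sigma)|=\Omega\Big(\frac{\ln\Delta}{\epsilon^2}\Big).
$$

No relation between $\Delta$ and $\epsilon$ is assumed. In particular, the rate $\epsilon^{-2}$ is necessary even for monitoring sets of a fixed size.

The sparsity assumption cannot be replaced by bounded VC dimension.

**Example 2.** Let the locations and components be the vertices and edges of $K_n$, with $n$ even. A sensor monitors its incident edges, so the sets $N_u$ have VC dimension at most 2. Take $r=n/2$ and $\varphi\equiv0$. A uniformly random placement of size $r$ shows that $z^*\ge3/4$.

Under any strategy, at least $n/6$ locations are occupied with probability at most $3/5$. If the support has fewer than $\log_2(n/6)$ placements, two of these locations belong to exactly the same placements. The edge between them is then monitored with probability at most $3/5$.

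## V. Conclusion

We have shown that the number of placements needed for near-optimal monitoring is bounded in terms of the network's sparsity and the desired accuracy alone. For monitoring sets of size at most $\Delta$, with $\Delta$ large and $\epsilon$ small, the worst-case numbers of placements and locations are now known up to constant factors.

The constants in our proofs are large, and we have not tested the procedure numerically. The networks in Theorem 3 are not required to be planar, so planar networks may admit a better exponent of $\epsilon$. Faulty sensors also remain open, because our repairs rely on one sensor fully protecting a component.

## Appendix

We use $d+1\le D$ and $D^{d+1}\le e^{2D}$. The second inequality follows from $\ln D\le\ln(d+1)+D/(d+1)$. If the sets $N_u$ shatter $v\ge1$ locations, then $2^v-1\le\Delta v^{d+1}$, which gives $v=O(D)$. From now on, $v=O(D)$ is a positive integer bounding their VC dimension.

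### Proof of Lemma 1

We follow [17]. Haussler [25] proved that a random vector $(V_1,\dots,V_k)$ with values in a subset of $\{0,1\}^k$ of VC dimension at most $v$ satisfies

$$\sum_i\mathbb E\operatorname{Var}(V_i\mid V_j,\ j\ne i)\le v.$$

Let $P\neq\emptyset$ be the separated set, and let $k=\lceil4v\|\mu\|/\delta\rceil$. Draw $x_1,\dots,x_k$ independently from $\mu/\|\mu\|$. For fixed draws, apply Haussler's inequality to $V_i=\mathbf 1\{x_i\in N_u\}$, with $u$ uniform in $P$. By symmetry, the last term of the sum averages to at most $v/k$ over the draws.

The traces on $x_1,\dots,x_{k-1}$ split $P$ into $J$ classes. In a class of size $b$, the conditional variance of $V_k$ is half the probability that two independent members disagree at $x_k$. Its average over $x_k$ is at least $(1-1/b)\,\delta/(2\|\mu\|)$. Therefore

$$
\frac{\delta}{2\|\mu\|}\Big(1-\frac{\mathbb EJ}{|P|}\Big)\le\frac vk,
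\qquad\text{so}\qquad \mathbb EJ\ge\frac{|P|}2 .
$$

By Markov's inequality, each trace has more than $16v\kappa$ elements with probability at most $1/4$. Sparsity then gives

$$
\mathbb EJ\le\frac{|P|}4+1+\Delta(16v\kappa)^d\,\frac{4v\|\mu\|}{\delta}.
$$

Hence $|P|\le20v\Delta(16v\kappa)^d\|\mu\|/\delta\le e^{O(D)}\kappa^d\|\mu\|/\delta$. ∎

### Proof of Lemma 2

Let $B\ne\emptyset$, and let $y$ attain $\tau^*(B)$. For each $i\ge0$, choose a maximal subset of $\{u\in B\mid 2^i\le y(N_u)<2^{i+1}\}$ that is $2^{i-1}$-separated under $\operatorname{dist}_y$. Call its members centers. By Lemma 1, there are at most $e^{O(D)}\|y\|$ centers in all. By maximality, each $u\in B$ has a center $w$ with $y(N_u\cap N_w)\ge y(N_w)/2$.

Say that a set of locations *serves* $w$ if it meets every $N_u$ that satisfies this inequality. By the net theorem [10], $k$ independent draws from $N_w$, with probabilities proportional to $y$, fail to serve $w$ with probability at most $2(2ek/v)^v2^{-k/4}$. This is at most $e^{-k/10}$ once $k/v$ exceeds a constant.

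Draw each location $x$ an independent Poisson number of times with mean $Ay_x$, where $A$ is a large constant multiple of $D$. Since $y(N_w)\ge1$, at least $A/2$ draws fall in $N_w$ except with probability $e^{-A/8}$. So $w$ is unserved with probability at most $2e^{-A/20}$.

For each unserved center, add $O(v)$ locations that serve it, found by repeated sampling. The resulting set covers $B$. Its expected size is at most

$$A\|y\|+O(v)\,e^{O(D)-A/20}\|y\|=O(D)\|y\|.$$

Repeat until the size is at most twice this bound. ∎

### Proof of Lemma 3

Put $\lambda=KDs$ and $a=\lambda/\alpha\ge4$.

*Step 1: a second sample.* Let $Y'_1,\dots,Y'_m$ be an independent copy of the sample, with counts $S'_u$. Define

$$
g_t(u)=\mathbf 1\{u\in U_{Y'_t}\}-\mathbf 1\{u\in U_{Y_t}\},\qquad Z_u=\sum_tg_t(u),\qquad V_u=\sum_t|g_t(u)|,
$$

and let $B'=\{u\mid Z_u>(\alpha V_u+a)/3\}$.

Suppose $u\in B$ and $S'_u\ge M_u-1$. The function $x\mapsto x-\alpha\min\{x,m-x\}$ is nondecreasing and 2-Lipschitz, so

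$$
Z_u>\alpha\min\{S'_u,m-S'_u\}+a-2>0 .
$$

Also,

$$
V_u\le\min\{S_u+S'_u,\ 2m-S_u-S'_u\}\le2\min\{S'_u,m-S'_u\}+Z_u .
$$

Thus $\alpha V_u<3Z_u-2a+4\le3Z_u-a$, and so $u\in B'$.

A sum of independent Bernoulli variables with mean $M$ is at least $\lfloor M\rfloor$ with probability at least $1/2$ [26]. Hence, given the first sample, each $u\in B$ lies in $B'$ with probability at least $1/2$. Restricting an optimal fractional packing of $B$ to $B\cap B'$ shows that

$$
\mathbb E\tau^*(B)\le2\,\mathbb E\tau^*(B').\tag{1}
$$

*Step 2: random signs.* Exchanging $Y_t$ and $Y'_t$ preserves the joint distribution. We may therefore fix the $2m$ placements and take $Z_u=\sum_t\xi_tg_t(u)$, with independent uniform signs $\xi_t$. The numbers $V_u$ are then fixed.

Let $\mu(x)$ count the fixed placements that contain $x$, so that $\|\mu\|\le2rm$. We may assume $\|\mu\|\ge1$, since otherwise $B'=\emptyset$. We have $V_u\le\mu(N_u)$ and $\sum_t|g_t(u)-g_t(w)|\le\operatorname{dist}_\mu(u,w)$. Consequently,

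$$
|V_u-V_w|\le\operatorname{dist}_\mu(u,w),\qquad
\sum_t\big(g_t(u)-g_t(w)\big)^2\le2\operatorname{dist}_\mu(u,w).\tag{2}
$$

*Step 3: marking.* For $j\ge0$, set

$$
\kappa=De^s,\qquad\delta_j=\frac{2^{-j}\lambda}{30\alpha^2},\qquad\theta_j=\frac{2^{-j/4}a}{40},\qquad\alpha_j=\frac{2^{j/2}\alpha}3 .
$$

Call $u$ *light* if $\mu(N_u)\le\kappa\delta_0$. The weights $\mu/(\kappa\delta_0)$ fractionally cover all other components.

Fix $J$ with $\delta_J\le1/6$. For each $j\le J$ with $\delta_j\le\|\mu\|$, let $P_j$ be a maximal $\delta_j$-separated set of light components. Lemma 1 gives

$$
|P_j|\le e^{O(D)}\kappa^d\,2^{j(d+1)}\,\|\mu\|/\delta_0 .\tag{3}
$$

Whenever $P_{j-1}$ is defined, assign to each $w\in P_j$ a parent $w'\in P_{j-1}$ at distance less than $\delta_{j-1}$. These choices do not depend on the signs. *Mark* $w$ at level $j$ if

$$
Z_w>\alpha_jV_w+\theta_j,\qquad\text{or}\qquad w\text{ has a parent }w'\text{ and }Z_w-Z_{w'}>\theta_j .
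$$

We apply Hoeffding's inequality to both events, using $(\alpha_jV_w+\theta_j)^2\ge4\alpha_j\theta_jV_w$ for the first and (2) for the second. The probability of a mark is at most

$$
e^{-2\alpha_j\theta_j}+e^{-\theta_j^2/(8\delta_j)}\le2\exp\big(-\lambda2^{j/4}/500\big).\tag{4}
$$

*Step 4: covering $B'$.* Let $u\in B'$ be light. Then $\mu(N_u)\ge1$. Let $i\le J$ be the least level with $6\delta_i\le\mu(N_u)$, so that $P_i,\dots,P_J$ are all defined.

Distances are integers, so some $u_J\in P_J$ is at distance 0 from $u$, and $Z_{u_J}=Z_u$. Following parents gives $u_{J-1},\dots,u_i$, with $\operatorname{dist}_\mu(u,u_j)<2\delta_j$ for each $j$.

If $i=0$, then $V_{u_0}\le V_u+2\delta_0$. If $i\ge1$, then $V_{u_i}\le\mu(N_u)+2\delta_i<14\delta_i$. In both cases,

$$\alpha_iV_{u_i}\le\alpha V_u/3+a/6.$$

Moreover, $\sum_j\theta_j<a/6$. If no $u_j$ were marked at its level $j$, summing along the chain would give $Z_u\le(\alpha V_u+a)/3$, contrary to $u\in B'$.

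Hence some $w=u_j$ with $j\ge i$ is marked. It satisfies $\mu(N_w)\ge\mu(N_u)-2\delta_j\ge4\delta_j$, and so

$$
\mu(N_u\cap N_w)\ge\mu(N_w)-2\delta_j\ge\mu(N_w)/2 .
$$

For each marked $w$ with $\mu(N_w)>0$, spread weight 2 over $N_w$ in proportion to $\mu$. This fractionally covers every light member of $B'$. By (3) and (4),

$$
\mathbb E_\xi\,\tau^*(B')\le\frac{\|\mu\|}{\delta_0}\Big[\frac1\kappa+e^{O(D)}\kappa^d\sum_{j\ge0}2^{j(d+1)}e^{-KDs\,2^{j/4}/500}\Big].
$$

We have $\kappa^{d+1}\le e^{3Ds}$ and $2^{j(d+1)}\le e^{jD}$. So the bracket is at most $2/\kappa$ when $K$ is a large enough constant. Together with (1), this gives

$$
\mathbb E\tau^*(B)\le\frac{8rm}{\kappa\delta_0}\le\frac{240\,\alpha^2rm}{KD^2}\,e^{-s}.
$$

Taking also $K\ge240\,C_1$ completes the proof. ∎

### Proof of Theorem 1

We analyze the procedure of Section III-C. Note that $DT\le L^2\le4DT$. Each sensor is withdrawn with probability $b_t/r$, so

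$$
\mathbb P(u\in U_{Y_t})\ge p_u\Big(1-\frac{b_t}r\Big),\qquad
\sum_t\frac{b_t}r\le L+\sum_{t>L}\frac{L^2}{t^2}\le2L .\tag{5}
$$

Fix $k$ with $2^kL<T$, and put $\alpha=2^kL/T$ and $s=6\cdot2^k$. By (5), the mean $Q_u:=\mathbb EF_k(u)$ is at most $(1-p_u)(1-\alpha)T+2L$. Thus $(1+\alpha)Q_u\le(1-p_u)T+4L$. Every $u\in B_k$ therefore satisfies

$$
F_k(u)-Q_u>\alpha Q_u+6KL\ge\alpha Q_u+KDs/\alpha .
$$

Apply Lemma 3 to the $m=T-2^kL$ placements $Y_t$ with $t>2^kL$. In its notation, $Q_u=m-M_u$ and $F_k(u)-Q_u=M_u-S_u$, so $B_k\subseteq B$. It follows that

$$
\mathbb E|H_k|\le\frac{\alpha^2rT}D\,e^{-s}\le4^{k+1}r\,e^{-6\cdot2^k}.
$$

By Markov's inequality, a trial fails with probability at most $\sum_{k\ge0}16^{k+1}e^{-6\cdot2^k}<0.05$.

Consider a successful trial. For $2^kL<t\le2^{k+1}L$, we have $|H_k|\le\lfloor r4^{-k-1}\rfloor\le b_t$. Since $|Y_t|\le r-b_t$, every $X_t$ is a placement.

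Fix $u$, and let $k\ge0$ be the least index such that $2^kL\ge T$ or $u\notin B_k$. Then $u$ belongs to $B_0,\dots,B_{k-1}$, so every entry with $L<t\le2^kL$ monitors it. At most $L$ earlier entries miss it, and at most $(1-p_u)T+(6K+4)L$ later entries do. Hence

$$
\big|\{t\mid u\in U_{X_t}\}\big|\ge p_uT-(6K+5)L .\tag{6}
$$

Dividing by $T$ proves the first claim. The second follows by taking $\sigma$ optimal, since $1-\varphi_u\le1$. ∎

### Proof of Theorem 2

Put $\eta=\epsilon/(25K+5)$ and $T=\lceil Dn/(r\eta^2)\rceil$. Since $n>r$, we have $L\le2\eta T$ and $\eta T\ge1$. Run one trial of the procedure, and let $S_u$ count the placements among $Y_1,\dots,Y_T$ that monitor $u$. By (5), $\mathbb ES_u\ge(1-4\eta)p_uT$.

For $k\ge0$, define

$$
a_k=6KD2^k/\eta,\qquad B'_k=\{u\mid S_u<(1-5\eta)p_uT-a_k\},\qquad H'_k=\operatorname{cover}(B'_k).
$$

These sets are empty once $a_k\ge T$. Lemma 3, with $\alpha=\eta$ and $s=6\cdot2^k$, gives $\mathbb E|H'_k|\le2n\,e^{-6\cdot2^k}$. By Markov's inequality, with probability above $0.9$ the trial succeeds and $|H'_k|\le n4^{-k-1}$ for all $k\ge0$. Fix such an outcome, and let $H'_{-1}$ be the given set cover.

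Give each location $x$ the demand

$$
m_x=\min\Big\{(6K+5)L,\ \max\{\lceil a_k\rceil\mid k\ge0,\ x\in H'_{k-1}\}\Big\},
$$

where an empty maximum is 0. Then $m_x\le24K\eta T$, and

$$
\sum_xm_x\le\sum_{k\ge0}2a_k\,n4^{-k}=\frac{24KDn}{\eta}\le24K\eta rT .
$$

We append $E=\lceil24K\eta T\rceil\le25K\eta T$ entries by the wrap-around rule [27]. List the locations with $m_x$ consecutive copies of each $x$, and deal this list cyclically to the new entries. Each new entry receives at most $r$ locations, and $x$ appears in $m_x$ distinct new entries.

Fix $u$, and let $k\ge0$ be least with $u\notin B'_k$. Some location in $H'_{k-1}$ monitors $u$. So at least $\min\{(6K+5)L,\,a_k\}$ new entries monitor it. By (6) and the choice of $k$, the number of old entries that monitor it is at least

$$
\max\big\{p_uT-(6K+5)L,\ (1-5\eta)p_uT-a_k\big\}.
$$

The total is at least $(1-5\eta)p_uT$. Dividing by $T+E\le(1+25K\eta)T$ gives $p_u(\hat\sigma)\ge(1-\epsilon)p_u$. The last claim follows with $n=n^*$ and $\sigma$ optimal, since $\varphi_u\ge0$. ∎

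### Proof of Proposition 1

We first show that every $Y\subseteq\mathcal X$ has at most $c|Y|$ traces of size two.

For each vertex $w$ that can reach $Y$, let its *owner* be the $x\in Y$ that minimizes $\operatorname{dist}_G(w,x)-R_x$. Break ties by a fixed order. If $x$ owns $w$, then it owns every vertex on a shortest path from $w$ to $x$, including $x$ itself. So each nonempty set of vertices with a common owner is connected and contains that owner. Contracting these sets, and deleting the unowned vertices, gives a minor $G'$ whose vertices are the locations that own themselves.

If $x\in Y$ is owned by $x'\ne x$, the triangle inequality gives $U_x\subseteq U_{x'}$. Such an $x$ lies in at most one trace of size two.

Now let $N_u\cap Y=\{x,x'\}$, where both locations own themselves. Let $w$ lie on a shortest path from $u$ to $x$, and let $x''$ be its owner. Then

$$
\operatorname{dist}_G(u,x'')-R_{x''}\le\operatorname{dist}_G(u,w)+\operatorname{dist}_G(w,x)-R_x\le R'_u ,
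$$

so $x''\in\{x,x'\}$. The same holds on a shortest path from $u$ to $x'$. The union of the two paths is connected, so $xx'$ is an edge of $G'$. This proves the bound $c|Y|$.

In particular, a shattered set of $j$ locations satisfies $\binom j2\le cj$, so $j\le2c+1$.

Next fix an integer $k\ge2$; the case $k=1$ is immediate. Let $G_k$ be the graph on $Y$ that joins two locations when they lie in a common trace of size at most $k$. Given $Y'\subseteq Y$, keep each of its elements independently with probability $1/k$. Each edge of $G_k[Y']$ becomes a trace on the kept set with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(ek^2)$. Hence $G_k[Y']$ has at most $eck|Y'|$ edges. We can therefore order $Y$ so that each location has at most $6ck$ later neighbors.

By Pajor's lemma [28], a family of sets has no more members than the number of sets it shatters. Apply this to the traces of size at most $k$, together with $\emptyset$. Each nonempty shattered set is a clique of $G_k$ with at most $2c+1$ vertices. There are at most $|Y|(1+6ck)^{2c}\le(7c)^{2c}k^{2c}|Y|$ such cliques. ∎

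### Proof of Theorem 3

We use two standard facts.

* **Expanders** [19], [29]. There is a constant $g$ such that, on any number of vertices, some $g$-regular multigraph has the following property. Every set $S$ of at most half the vertices has at least $|S|$ outgoing edges.
* **Linearity test** [18]. Let $F$ be a map between finite abelian groups, with $F(y)+F(y')\ne F(y+y')$ for a fraction $\beta$ of the pairs $(y,y')$. Then $F$ differs from some homomorphism on an $O(\beta)$ fraction of its domain.

The instance will force most placements of a near-optimal strategy to encode a linear form. Many different coordinate forms will have to occur, and each of them will need its own locations.

*Step 1: the network.* Let $q\ge41$ be prime, and let $k\ge q$ be even. Put $\Gamma=\mathbb Z_q^k$, with unit vectors $\mathbf e_1,\dots,\mathbf e_k$, and let $r=|\Gamma|^2$.

For each $(y,y')\in\Gamma^2$, create a left *cell* and a right cell. Each of them has three *slots*, whose *points* are $y$, $y'$, and $y+y'$. Every point of $\Gamma$ has $6|\Gamma|$ slots, and we join these slots by an expander.

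A *token* consists of a cell, a label $(a,a')\in\mathbb Z_q^2$, and a tag in $\{1,2,3\}$. The label gives the cell's three slots the *values* $a$, $a'$, and $a+a'$.

A location of *direction* $j\in\{1,\dots,k\}$ is any pair of tokens with equal tags, of the following form:

$$
\text{left cell }(y,y')\text{ with label }(a,a'),\qquad
\text{right cell }(y+\mathbf e_j,y')\text{ with label }(a+1,a').
$$

Every token belongs to some location.

A component is a set of tokens, and it is monitored by the locations that contain one of its tokens. For a slot $\ell$, a set $Q\subseteq\mathbb Z_q$, and a tag $s$, let $W(\ell,Q,s)$ be the set of tokens in the cell of $\ell$ that have tag $s$ and give $\ell$ a value in $Q$. There are three types of components:

1. the sets $W(\ell,Q,s)$ with $Q\ne\emptyset$;
2. for each cell and each two distinct tags, all tokens of that cell that carry one of the two tags;
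3. the sets $W(\ell,Q,s)\cup W(\ell',\mathbb Z_q\setminus Q,s')$, for every expander edge $\ell\ell'$ and all $Q,s,s'$.

Each location monitors at most $C_22^q$ components, for a constant $C_2$. A set cover must contain all three tags in each of the $2r$ cells, so $n^*\ge3r$.

*Step 2: the security levels.* Let $\sigma^\circ$ choose a direction $j$ and a tag uniformly and independently. It uses the $r$ locations with this direction and tag that label each cell $(y,y')$ by $(y_j,y'_j)$. Every cell then holds exactly one token, and every slot with point $y$ has value $y_j$.

Write $\nu_y(Q)=|\{j\mid y_j\in Q\}|/k$. Under $\sigma^\circ$, the three types of components are monitored with probabilities $\nu_y(Q)/3$, $2/3$, and $1/3$, respectively, where $y$ is the point of $\ell$. Set

$$
\varphi_u=1-\frac1{3\,(1-p_u(\sigma^\circ))}\in[0,2/3].
$$

Then $\sigma^\circ$ has value $2/3$. Let $\sigma$ be any $\epsilon$-optimal strategy, and put $\eta=3\epsilon$. Its value is at least $2/3-\epsilon$, and $1-\varphi_u\ge1/3$. Therefore

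$$
p_u(\sigma)\ge p_u(\sigma^\circ)-\eta\qquad\text{for all }u.\tag{7}
$$

*Step 3: decoding a placement.* Let $X\sim\sigma$. For a cell $c$, let $\rho_c$ be the expected number of its tokens held by $X$, and put $\eta_c=\rho_c-1+5\eta$. A placement holds at most $2r$ tokens, so the average of $\eta_c$ over the cells is at most $5\eta$. Applying (7) to type 1 with $Q=\mathbb Z_q$ gives $\eta_c\ge2\eta$.

Let $\ell$ be a slot of $c$ with point $y$. The six sets $W(\ell,Q,s)$ and $W(\ell,\mathbb Z_q\setminus Q,s)$, for $s=1,2,3$, partition the tokens of $c$. Applying (7) to five of them yields

$$
\mathbb P\big(X\text{ holds a token of }W(\ell,Q,s)\big)\le\nu_y(Q)/3+\eta_c .\tag{8}
$$

If $X$ holds $j\ge1$ tokens of $c$, it monitors at most $j+1$ of the cell's three type 2 components. Thus $2-3\eta\le\rho_c+\mathbb P(c\text{ is nonempty})$, and so

$$
\mathbb P(c\text{ is empty})\le\eta_c .\tag{9}
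$$

In each nonempty cell, select one held token by a fixed rule. Give empty cells the label $(0,0)$. This defines a value $f(\ell)$ for every slot. By (8) and (9),

$$
\mathbb P(f(\ell)\in Q)\le\nu_y(Q)+4\eta_c\qquad\text{for all }Q.\tag{10}
$$

Consider an expander edge $\ell\ell'$ whose slots lie in cells $c$ and $c'$. By (7) for type 3, by (8), and by inclusion–exclusion, $X$ holds tokens of both $W(\ell,Q,s)$ and $W(\ell',\mathbb Z_q\setminus Q,s')$ with probability at most $\eta_c+\eta_{c'}+\eta$. Summing over the nine pairs of tags and using (9), we obtain

$$
\mathbb P\big(f(\ell)\in Q,\ f(\ell')\notin Q\big)\le13(\eta_c+\eta_{c'}).
$$

Averaging over all $Q$ gives $\mathbb P(f(\ell)\ne f(\ell'))\le52(\eta_c+\eta_{c'})$.

Let $F(y)$ be a most frequent value among the slots with point $y$. Let $\beta$ be the fraction of all slots whose value disagrees with $F$. By expansion, the number of these slots is at most twice the number of edges with unequal values. Hence $\mathbb E\beta=O(\eta)$.

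In every cell, the first two values sum to the third. So $F$ fails the linearity test on at most a $3\beta$ fraction of the pairs. There is therefore a linear form $h_X:\Gamma\to\mathbb Z_q$ that disagrees with $f$ on an $O(\beta)$ fraction of the slots.

Call a cell *correct* if it is nonempty and its three values agree with $h_X$. By (9) and the above, the expected fraction of incorrect cells is $O(\eta)$. Writing $d_{\rm TV}$ for total variation distance, (10) also gives

$$
\frac1{|\Gamma|}\sum_{y\in\Gamma}d_{\rm TV}\big(\text{law of }h_X(y),\ \nu_y\big)=O(\eta).\tag{11}
$$

*Step 4: a small node basis excludes many coordinates.* Suppose $|\mathcal X(\sigma)|<rk/4$. Then there is a set $I$ of $k/2$ directions, each of which has fewer than $r/2$ locations in $\mathcal X(\sigma)$.

Consider a placement $X$ in the support with at least $3r/2$ correct cells. It has at most $r$ locations, so at least $r/2$ of them hold the selected tokens of two correct cells. If such a location has direction $j$, then $h_X(y)=a$ and $h_X(y+\mathbf e_j)=a+1$ for some $y$ and $a$. Hence $h_X(\mathbf e_j)=1$.

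If $h_X$ is the coordinate form $y\mapsto y_i$, all these locations have direction $i$, and so $i\notin I$. By Markov's inequality, more than a quarter of the cells are incorrect with probability $O(\eta)$. Thus

$$
\mathbb P\big(h_X\text{ is a coordinate form with index in }I\big)=O(\eta).\tag{12}
$$

*Step 5: the excluded coordinates are needed.* Put $\omega=\sqrt{q/k}\le1$. Define $\zeta:\mathbb Z_q\to\mathbb C$ by $\zeta(0)=e^{\sqrt{-1}\,\omega}$, $\zeta(1)=e^{-\sqrt{-1}\,\omega}$, and $\zeta=1$ elsewhere. Its normalized Fourier coefficients satisfy

$$
\hat\zeta(0)=1-\frac{2(1-\cos\omega)}q\in\Big[1-\frac1k,\,1\Big],\qquad
|\hat\zeta(t)|\le\frac{2\omega}q\quad(t\ne0).
$$

Define

$$
\psi(y,a)=\operatorname{Im}\prod_{i\in I}\zeta(y_i-a)\in[-1,1],\qquad
\Psi(h)=\mathbb E_y\,\psi(y,h(y)),
$$

where $y$ is uniform in $\Gamma$. For $h(y)=\sum_i\gamma_iy_i$, consider the forms $w_i=y_i-h(y)$, $i\in I$. They are linearly dependent exactly when $\gamma$ is supported on $I$ and $\sum_i\gamma_i=1$. In that case, $(w_i)_{i\in I}$ is uniform on the hyperplane $\sum_i\gamma_iw_i=0$. There are three cases.

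* If the forms are independent, then $\Psi(h)=\operatorname{Im}\hat\zeta(0)^{k/2}=0$. This includes the coordinate forms with index outside $I$.
* If they are dependent and $\gamma$ has at least two nonzero entries, then $\Psi(h)=\operatorname{Im}\sum_{t\in\mathbb Z_q}\prod_{i\in I}\hat\zeta(t\gamma_i)$. The term $t=0$ is real, so $|\Psi(h)|\le q(2\omega/q)^2\le\omega/10$.
* Otherwise, $h$ is a coordinate form with index in $I$, and $\Psi(h)=\hat\zeta(0)^{k/2-1}\sin\omega\ge2\omega/5$.

The quantity $\mathbb E_y\mathbb E_{a\sim\nu_y}\psi(y,a)$ is the average of $\Psi$ over the $k$ coordinate forms. It is therefore at least $\omega/5$. Using (11) for the first inequality below and (12) for the second, we get

$$
\frac\omega5-O(\eta)\ \le\ \mathbb E_X\Psi(h_X)\ \le\ \frac\omega{10}+O(\eta).
$$

Hence $|\mathcal X(\sigma)|<rk/4$ implies $\sqrt{q/k}\le C_3\epsilon$, for a constant $C_3$.

*Step 6: parameters.* For $\Delta\ge\Delta_0$, Bertrand's postulate gives a prime $q\ge41$ with $C_22^q\le\Delta$ and $q=\Omega(\ln\Delta)$. Let $k$ be the largest even integer strictly below $q/(C_3\epsilon)^2$. For $\epsilon\le\epsilon_0$, we have $k\ge q$ and $k=\Omega(\epsilon^{-2}\ln\Delta)$.

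Since $\sqrt{q/k}>C_3\epsilon$, every $\epsilon$-optimal strategy satisfies $|\mathcal X(\sigma)|\ge rk/4$, and therefore $|\operatorname{supp}(\sigma)|\ge k/4$. ∎
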